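\documentclass[notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bpi}{\boldsymbol{\pi}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of the Dagaev--Schurov theorem\\ on Bachet's game with lottery moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bachet's game with lottery moves, two players alternately reduce a pile of $n$ objects. The number removed is drawn from a lottery on $\{1,\ldots,m\}$, which the mover selects from a fixed compact set. Whoever empties the pile loses. Dagaev and Schurov proved that if no available lottery is deterministic and each of $1,\ldots,m$ is a possible outcome of some available lottery, then the equilibrium winning probability of the first player tends to $1/2$ as $n$ grows. We deduce this theorem, with an explicit exponential rate, from one observation: among $m$ consecutive positions, at most one can be very bad for the mover.

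\bigskip
\noindent\textbf{Keywords}: Bachet's game; subtraction games; random moves; subgame perfect equilibrium.
\end{abstract}

\section{Introduction and main result}

Bachet's game~\cite{Bachet} is a one-pile relative of Nim~\cite{Bouton} in which a move takes between $1$ and $m$ objects. Its winner is determined by the size of the pile modulo $m+1$. Dagaev and Schurov~\cite{DS} asked what happens when the players control only the distribution of their moves (for other Nim-like games with noisy or random moves, see~\cite{CP,CS,DT}). Their model is the following.

\textbf{Bachet's game with lottery moves} (BGLM). Let $S_m$ be the simplex of probability vectors $\bpi=(\pi_1,\ldots,\pi_m)$, called lotteries, and fix a non-empty set $K\subset S_m$. The pile initially holds $n\ge 1$ objects, and two players alternate. The mover picks $\bpi\in K$, after which $i$ objects are removed with probability $\pi_i$. If $i$ is at least the current size of the pile, the mover loses and the opponent wins. Each player's payoff is their probability of winning.

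We give a short proof of the main theorem of~\cite{DS}, which concerns the subgame perfect Nash equilibria (SPNE) of this game.

\begin{theorem}[Dagaev and Schurov]\label{thm:main}
Let $m>1$, and let $K\subset S_m$ be a non-empty compact set such that
\begin{gather}
\eta:=\max_{\bpi\in K}\,\max_{1\le i\le m}\pi_i<1,\label{eq:eta}\\
\nu:=\min_{1\le i\le m}\,\max_{\bpi\in K}\pi_i>0.\label{eq:nu}
\end{gather}
Then for every $n\ge1$, BGLM with parameters $n,m,K$ has an SPNE, and the first player wins with the same probability $p_n$ in all SPNE. Moreover,
\[
\lim_{n\to\infty}p_n=\frac12.
\]
\end{theorem}

Under the same assumptions, our argument gives, for every $n\ge1$,
\begin{equation}\label{eq:rate}
\left|p_n-\frac12\right|\le\frac12\,\delta^{\lfloor (n-1)/(2m)\rfloor},
\qquad\text{where }\delta:=1-\nu(1-\eta)\in(0,1).
\end{equation}

\begin{remark}
The only earlier proof known to us is the one in~\cite{DS}, which also gives exponential decay. From it we keep the backward induction, the plan of shrinking a bound on $p_n-\frac12$ block by block, and the use of~\eqref{eq:nu} to aim at a chosen position. That proof takes six lemmas. It estimates losing positions by combining a ``corridor lemma'' with a worst case analysis, splitting into cases according to an auxiliary parameter, and then transfers the estimate to winning positions. We only count the positions that are close to the worst case, and this replaces the whole chain by Lemma~\ref{lem:contraction}. No result of~\cite{DS}, or of the other cited works, is used.
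\end{remark}

\begin{remark}
Condition~\eqref{eq:nu} cannot simply be omitted, contrary to a conjecture in~\cite{DS}. Let $m=3$ and $K=\{(\frac12,0,\frac12)\}$, so that $\eta=\frac12$ and $\nu=0$. By recurrence~\eqref{eq:p} below, the numbers $e_n=(-1)^n(p_n-\frac12)$ satisfy
\[
e_n=\tfrac12(e_{n-1}+e_{n-3}),\qquad (e_1,\ldots,e_5)=\left(\tfrac12,0,\tfrac14,\tfrac38,\tfrac3{16}\right).
\]
Hence $e_n\ge\frac3{16}$ for all $n\ge3$, and $p_n$ has no limit. This parity obstruction was exhibited by Capitelli and Somma~\cite[Theorem~2.5]{CS} for uniformly random play with two coprime odd moves, under a different rule for ending the game.
\end{remark}

\section{Proof of the main result}

\subsection{Existence of SPNE}

This step is standard and needs neither~\eqref{eq:eta} nor~\eqref{eq:nu}. Define numbers $p_n\in[0,1]$ by $p_n=1$ for $n\le0$ and
\begin{equation}\label{eq:p}
p_n=\max_{\bpi\in K}\left(1-\sum_{i=1}^m\pi_i\,p_{n-i}\right)\qquad\text{for }n\ge1.
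\end{equation}
The maximum is attained because $K$ is compact. We check by induction on $n\ge1$ that an SPNE exists and that every SPNE gives the first player the payoff $p_n$.

A strategy profile is an SPNE exactly when it induces an SPNE in each subgame following the first move, and the first lottery is optimal against these continuations. Such continuations exist by induction. Whichever of them are used, after outcome $i$ the opponent wins with probability $p_{n-i}$: by induction if $i<n$, and by the rules if $i\ge n$. So the optimal first lotteries are the maximizers in~\eqref{eq:p}, and each of them yields $p_n$. This completes the induction.

\subsection{Limit behaviour}

\subsubsection{Notation and idea}

Call $D_n:=p_n-\frac12$ the \emph{advantage} of the mover at position $n$. Recurrence~\eqref{eq:p} becomes
\begin{equation}\label{eq:D}
-D_n=\min_{\bpi\in K}\sum_{i=1}^m\pi_i\,D_{n-i}\qquad\text{for }n\ge1.
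\end{equation}

In the classical game, two losing positions are never one move apart, since the player at the larger one would move to the smaller one. By~\eqref{eq:nu}, the same holds for very bad positions in BGLM. So a player has at most one very bad position to hand to the opponent, and by~\eqref{eq:eta} misses it with probability at least $1-\eta$. This erodes the advantage.

\subsubsection{Contraction of the advantage}

\begin{lemma}[Contraction lemma]\label{lem:contraction}
Assume~\eqref{eq:eta} and~\eqref{eq:nu}. Let $N\ge0$ be an integer, let $M\ge0$, and suppose that $D_n\le M$ for all $n>N-m$. Then
\begin{enumerate}
\item[\textup{(a)}] $-D_n\le M$ for all $n>N$;
\item[\textup{(b)}] $D_n\le\delta M$ for all $n>N+m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n>N$, formula~\eqref{eq:D} expresses $-D_n$ as an average of numbers not exceeding $M$. This proves~(a).

Call a position $j>N$ \emph{bad} if $-D_j>(1-\nu)M$. We claim that if $j$ is bad and $1\le t\le m$, then $j+t$ is not bad. Indeed, by~\eqref{eq:nu} there is $\bpi\in K$ with $\pi_t\ge\nu$. Since $D_j<0$, formula~\eqref{eq:D} gives
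\[
-D_{j+t}\le\sum_{i=1}^m\pi_i\,D_{j+t-i}\le\pi_tD_j+(1-\pi_t)M\le(1-\nu)M.
\]

Now let $n>N+m$. The positions $n-m,\ldots,n-1$ all exceed $N$, and by the claim at most one of them is bad. By~\eqref{eq:eta}, an optimal lottery $\bpi$ at $n$ therefore leads to a bad position with some probability $q\le\eta$. Bounding $-D_{n-i}$ by $M$ at a bad position, using~(a), and by $(1-\nu)M$ at the others, we get
\[
D_n=\sum_{i=1}^m\pi_i\,(-D_{n-i})\le qM+(1-q)(1-\nu)M=\bigl(1-\nu(1-q)\bigr)M\le\delta M.\qedhere
\]
\end{proof}

The hypothesis of the lemma holds for $(N,M)=(0,\frac12)$. By~(b), if it holds for $(N,M)$, then it holds for $(N+2m,\delta M)$. Hence it holds for $(2mr,\frac12\delta^r)$ for every integer $r\ge0$. Together with~(a), this gives
\[
|D_n|\le\tfrac12\,\delta^r\qquad\text{for all }n>2mr.
\]
Taking $r=\lfloor(n-1)/(2m)\rfloor$ yields~\eqref{eq:rate}. Since $\delta<1$, Theorem~\ref{thm:main} follows.\qed

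\begin{thebibliography}{9}

\bibitem{Bachet}
Bachet, C.~G. and Labosne, A. (1874). \emph{Probl\`emes plaisants et d\'electables qui se font par les nombres}. Gauthier-Villars.

\bibitem{Bouton}
Bouton, C.~L. (1901--1902). Nim, a game with a complete mathematical theory. \emph{Annals of Mathematics}, 3(1/4), 35--39.

\bibitem{CP}
Capitelli, N. and Privitelli, M. (2020). Playing through a noisy channel (and knowing it). arXiv:2012.06768.

\bibitem{CS}
Capitelli, N. and Somma, F. (2024). On sequences arising from randomizing subtraction games. arXiv:2405.19593.

\bibitem{DS}
Dagaev, D. and Schurov, I. (2019). Bachet's game with lottery moves. arXiv:1903.08646.

\bibitem{DT}
Devlin, P. and Trifonova, P. (2024). Combinatorial games played randomly: Chomp and nim. arXiv:2401.16670.

\end{thebibliography}

\end{document}
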